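Claude

*Autonomous unpublished manuscript*

*Article*

# Non-Negativity, Data Processing and a Chain Inequality Characterise the Minimum Mutual Information Decomposition of Finite and Gaussian Systems

**Abstract:** Many partial information decompositions are now available, and the axioms of Williams and Beer (2010) do not choose between them. This article gives a uniqueness theorem. We consider measures of the information that two sources share about a target which are symmetric, relabelling-invariant functions of the joint distribution, and impose three requirements. The two-source values must fit into a non-negative decomposition of every three-source system. Passing the target through a channel must not increase the shared information. Finally, the information shared about a two-part target must be at least that shared about the first part plus that shared about the second part given the first. It is proved that, on systems with finite alphabets, the minimum mutual information $I_{mmi}$ is the only such measure. The same conclusion is proved for measures defined only on positive definite Gaussian systems. Continuity and the Blackwell property are not assumed. The first two requirements alone make the shared information insensitive to which part of the target each source describes. For Gaussian vectors, they make it a function of the source–target canonical correlations and confine it to an explicit interval, every point of which is attained.

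**Keywords:** partial information decomposition; redundancy; chain rule; local positivity; canonical correlation

## 1. Introduction

The partial information decomposition (PID) of Williams and Beer [1] divides the information that several sources carry about a target into shared, unique and synergistic parts. Classical information theory does not determine these parts, so a measure of shared information has to be supplied. Numerous measures have been proposed [2–4]; a recent review counts at least nineteen and reports no consensus [5]. The simplest is $I_{mmi}$, the smallest of the source–target mutual informations [2,6]. Like the original measure in [1], it is open to the objection that it compares amounts of information and ignores content [3].

The Gaussian case has been studied in detail. Barrett [6] showed that $I_{mmi}$ is forced when the target is scalar, provided that the shared information is assumed to depend only on the two source–target marginals. That assumption does not force $I_{mmi}$ for a vector target, and several alternatives have been developed [7–9]. Kay [10] extended the information-geometric method $I_{ig}$ of Niu and Quinn [11] to Gaussian vectors and proved its two-source decomposition to be non-negative. He found that $I_{ig}$, $I_{mmi}$ and the dependency method $I_{dep}$ [7] can differ substantially, noted the absence of a ground truth against which to judge them, and asked about an extension to more sources.

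A natural way to seek a ground truth is to require the shared information to obey the laws of mutual information. Non-negativity, monotonicity in the target and a target chain rule were all considered in [2], and this programme has led to a series of impossibility theorems. Non-negativity for three sources contradicts the identity property [12]. Building on [13], Matthias et al. [14] proved that non-negativity, relabelling invariance and the target chain rule are inconsistent. A source chain rule is also incompatible with non-negativity [15], and further constraints arising from a third source are studied in [16].

We show here that replacing the target chain rule by one of its two inequalities turns impossibility into uniqueness. Throughout, the shared information is a symmetric, relabelling-invariant function of the joint distribution of two sources and a target, and its values are required to fit into non-negative three-source decompositions. There are three results.

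(a) On finite systems, data processing in the target and the chain inequality hold if and only if the measure is $I_{mmi}$ (Proposition 2). This is the main result.

(b) On finite systems, data processing alone makes the measure blind to content. A source has no unique information whenever its joint distribution with the target can be obtained from that of the other source by processing each end separately (Proposition 1).

(c) On positive definite Gaussian systems, the values permitted by data processing form an explicit interval, and the chain inequality again selects $I_{mmi}$ (Proposition 3).

The starting point is a feature of the formulae in [10]. For two equally informative scalar sources, the $I_{ig}$ unique information is quadratic in the angle between their noise terms. A third source forces unique information to obey a triangle inequality, and a distance that is of second order along a path must vanish on that path. We construct such paths in both the sources and the target, for an arbitrary measure.

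## 2. Methods

### 2.1. Notation

Logarithms are to base 2, and $H_2$ is the binary entropy function. Sources are denoted by $X_1,X_2,\dots$ and the target by $Y$ or $T$. We write $X-Y-Z$ for a Markov chain. Two classes of systems are treated separately:

- $\mathcal F$, in which every variable takes finitely many values;
- $\mathcal G$, in which the variables are jointly Gaussian vectors with a positive definite joint covariance matrix, as in [10].

A *relabelling* is a bijection of the support of a variable in $\mathcal F$, and an invertible affine map in $\mathcal G$.

A *pair* $\pi$ is the joint distribution of one source and one target, and $I(\pi)$ is their mutual information. The product $\pi\otimes\pi'$ is formed by taking independent realisations and joining the two sources and the two targets. In $\mathcal F$, a *degradation* of $\pi$ is obtained by passing its source and its target through independent channels. Two pairs are *equivalent* if each is a degradation of the other.

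If $(X,Y)$ has distribution $\pi$, an *observation* is a finite variable $Z$ with $X-Y-Z$. We write $\pi^Z$ for the distribution of $(X,Z)$, and $\pi_z$ for that of $(X,Y)$ given $Z=z$. Then

$$I(\pi)=I(\pi^Z)+\sum_z p(z)\,I(\pi_z).\tag{1}$$

### 2.2. The Partial Information Decomposition

A *measure* on either class is a real function $\mathrm{Shd}[X_1,X_2;Y]$ of the joint distribution which is symmetric in the sources and unchanged by relabelling any of the three variables. It determines the other two-source components by

$$\mathrm{Unq}\,i=I[X_i;Y]-\mathrm{Shd},\qquad \mathrm{Syn}=I[X_1,X_2;Y]-\mathrm{Unq1}-\mathrm{Unq2}-\mathrm{Shd}.$$

For $n$ sources, the nodes of the redundancy lattice [1] are the non-empty antichains of non-empty subsets of $\{1,\dots,n\}$. We have $\beta\preceq\alpha$ when every member of $\alpha$ contains a member of $\beta$. A *non-negative decomposition* is a set of atoms $\Pi(\beta)\ge0$ whose sums

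$$I_\cap(\alpha)=\sum_{\beta\preceq\alpha}\Pi(\beta)$$

satisfy $I_\cap(\{A\})=I[X_A;Y]$ for every non-empty $A$, where $X_A=(X_i)_{i\in A}$. Writing $\mathcal D_A=\{\beta:\beta\preceq\{A\}\}$, we have

$$I_\cap(\alpha)=\Pi\Big(\bigcap_{A\in\alpha}\mathcal D_A\Big).\tag{2}$$

The $I_{mmi}$ decomposition is given by $I_\cap(\alpha)=\min_{A\in\alpha}I[X_A;Y]$.

### 2.3. Three Properties

Each property is required only of systems in the class under consideration.

**(LP) Local positivity.** Every three-source system has a non-negative decomposition in which $I_\cap(\{i\}\{j\})=\mathrm{Shd}[X_i,X_j;Y]$ for all $i\ne j$.

**(DP) Data processing in the target.** If $(X_1,X_2)-Y-Z$, then

$$\mathrm{Shd}[X_1,X_2;Z]\le \mathrm{Shd}[X_1,X_2;Y].$$

**(TCI) Target chain inequality.**

$$\mathrm{Shd}[X_1,X_2;(Z,Y)]\ge \mathrm{Shd}[X_1,X_2;Z]+\mathrm{Shd}[X_1,X_2;Y\,|\,Z].$$

The last term is the average over $z$ of the measure evaluated on the conditional distribution given $Z=z$.

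Property (LP) includes the usual convention that what two sources share does not change when a third is listed beside them. Property (DP) is target monotonicity [2], stated for channels as well as functions. Applying it in both directions shows that irrelevant parts of a target can be discarded:

$$\mathrm{Shd}[X_1,X_2;T]=\mathrm{Shd}[X_1,X_2;Y]\quad\text{if $Y$ is a function of $T$ and }(X_1,X_2)-Y-T.\tag{3}$$

The direction of (TCI) is the only one compatible with (LP) on $\mathcal F$, by the arguments of [12,14]. To see this, take two independent fair bits as the target, and take these bits and their parity as the sources. The reverse inequality would make every pairwise shared information zero. Three disjoint sets of atoms, each carrying one bit, would then have to fit within a total of two bits.

## 3. Results

### 3.1. A Distance between Sources

We work with the total unique information,

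$$\delta(X_1,X_2;Y)=I[X_1;Y]+I[X_2;Y]-2\,\mathrm{Shd}[X_1,X_2;Y],\tag{4}$$

and omit the target when it is clear. The following lemma is proved in Appendix A. A triangle inequality for the particular unique information of [4] was established in [17].

**Lemma 1.** *Assume (LP) on either class. For a fixed target, $\delta$ satisfies the triangle inequality, and*

$$\big|I[X_1;Y]-I[X_2;Y]\big|\le\delta(X_1,X_2)\le\min\big\{I[X_1;Y]+I[X_2;Y],\ I[X_1;Y|X_2]+I[X_2;Y|X_1]\big\}.\tag{5}$$

*In particular, $\delta(X_1,X_2)=I[X_1;Y]-I[X_2;Y]$ when $X_2-X_1-Y$.*

The next lemma, with proof in Appendix B, derives the dependence on marginals that is assumed in [4,6].

**Lemma 2.** *Assume (LP) on either class. If $(X,Y)$ and $(X',Y)$ have the same distribution, then $\delta(X,X';Y)=0$. Consequently, $\delta(X_1,X_2;Y)$ is determined by the distributions of $(X_1,Y)$ and $(X_2,Y)$.*

### 3.2. A Distance between Pairs

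For pairs $\pi$ and $\pi'$, take independent realisations $(X,Y)$ and $(X',Y')$, and define

$$d(\pi,\pi')=\delta(X,X';(Y,Y')).$$

In this system, the two sources describe independent parts of the target. The following lemma, proved in Appendix C, shows that every system is treated as though it had this form.

**Lemma 3.** *Assume (LP) and (DP) on either class. Then $d(\pi,\pi)=0$ for every pair. Moreover, if $\pi_i$ is the distribution of $(X_i,Y)$ in any system, then*

$$\delta(X_1,X_2;Y)=d(\pi_1,\pi_2).\tag{6}$$

Our first proposition is proved in Appendix D.

**Proposition 1.** *Assume (LP) and (DP) on $\mathcal F$. Then $d$ is a pseudometric on pairs, with*

$$|I(\pi)-I(\pi')|\le d(\pi,\pi')\le I(\pi)+I(\pi').$$

*If $\pi'$ is a degradation of $\pi$, then*

$$d(\pi,\pi')=I(\pi)-I(\pi').\tag{7}$$

*Hence, $\mathrm{Shd}[X_1,X_2;Y]$ depends only on the separate equivalence classes of $\pi_1$ and $\pi_2$, and $\mathrm{Unq2}=0$ whenever $\pi_2$ is a degradation of $\pi_1$.*

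For example, two independent fair bits must share one full bit about their concatenation.

### 3.3. Comparison with Erased Bits

Throughout this subsection, (LP), (DP) and (TCI) are assumed on $\mathcal F$. Most pairs are not comparable by degradation, and so Proposition 1 does not determine $d$. The chain inequality allows them to be compared in stages. The proofs of Lemmas 4–7 are in Appendices E–H.

**Lemma 4.** *Let $Z$ and $Z'$ be observations for $\pi$ and $\pi'$, and let $r$ be any coupling of their distributions. Then*

$$d(\pi,\pi')\le d(\pi^Z,\pi'^{Z'})+\sum_{z,z'}r(z,z')\,d(\pi_z,\pi'_{z'}).\tag{8}$$

*In particular, $d(\pi\otimes\sigma,\pi'\otimes\sigma)\le d(\pi,\pi')$ for every pair $\sigma$.*

Take $M$ independent realisations $(X_j,Y_j)$ of a pair $a$, and an independent random subset $S$ of $\{1,\dots,M\}$. We denote by $a[S]$ the pair with source $(S,X_S)$ and target $(Y_1,\dots,Y_M)$.

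A pair is *symmetric* if its target is a fair bit and there is a permutation $\tau$ of the source alphabet such that $p(\tau x\,|\,y\oplus1)=p(x\,|\,y)$ for all $x,y$. One example is the pair $b$ in which the source is an exact copy of a fair bit.

**Lemma 5.**

*(i) If $P(j\in S)=P(j\in S')$ for every $j$, then $d(a[S],a[S'])=0$.*

*(ii) Suppose that $a$ is symmetric and $|S|\le1$. Let $S_0\subseteq\{1\}$ be non-empty with the same probability as $S$. Then $d(a[S],a[S_0])=0$.*

*(iii) For random subsets of any two finite sets, $d(b[S],b[S'])=\big|\mathbb E|S|-\mathbb E|S'|\big|$.*

By (iii), we may write $b_c$ for any pair $b[S]$ with $\mathbb E|S|=c$. These pairs provide a standard for each amount of information $c\ge0$. We define the *excess* of a pair to be

$$\mathcal E(\pi)=d(\pi,b_{I(\pi)}),$$

and our aim is to show that it is always zero.

**Lemma 6.**

*(i) We have $0\le\mathcal E(\pi)\le2I(\pi)$ and $|\mathcal E(\pi)-\mathcal E(\pi')|\le2d(\pi,\pi')$. The excess is continuous on the set of pairs with given alphabets.*

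*(ii) For every observation $Z$,*

$$\mathcal E(\pi)\le\mathcal E(\pi^Z)+\sum_zp(z)\,\mathcal E(\pi_z).\tag{9}$$

*(iii) Every symmetric pair has zero excess.*

Let $\gamma$ be the supremum of $\mathcal E(\pi)/I(\pi)$ over all finite pairs with $I(\pi)>0$, so that $0\le\gamma\le2$. The next lemma holds because about half of the information in a suitable weak observation can be transferred to a symmetric pair.

**Lemma 7.** *If $I(\pi)>0$ and $\gamma'>\gamma/2$, then there is an observation $Z$ such that $\mathcal E(\pi^Z)<\gamma' I(\pi^Z)$.*

### 3.4. The Characterisation of $I_{mmi}$

A maximum principle converts Lemma 7 into the inequality $\gamma\le\gamma/2$. This gives the main result, which is proved in Appendix I.

**Proposition 2.** *A measure on $\mathcal F$ satisfies (LP), (DP) and (TCI) if and only if*

$$\mathrm{Shd}[X_1,X_2;Y]=\min\{I[X_1;Y],\,I[X_2;Y]\}$$

*for every system.*

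*Moreover, consider a non-negative decomposition of a finite system with any number of sources, in which $I_\cap(\{A\}\{B\})=\mathrm{Shd}[X_A,X_B;Y]$ at every two-member node for such a measure. Then $I_\cap(\alpha)=\min_{A\in\alpha}I[X_A;Y]$ at every node.*

### 3.5. Gaussian Vector Sources and a Gaussian Vector Target

A measure such as that in [10] need not be defined outside $\mathcal G$, and so this class requires its own argument. Let the target have dimension $m$. Let $\rho_1\ge\dots\ge\rho_m$ be its canonical correlations with a source $X$, padded with zeros if necessary, and put

$$i_k(X)=\tfrac12\log\frac1{1-\rho_k^2},\qquad\text{so that}\qquad I[X;Y]=\sum_{k=1}^m i_k(X).$$

The following result is proved in Appendix J.

**Proposition 3.**

*(i) If a measure on $\mathcal G$ satisfies (LP) and (DP), then it is determined by the two lists of source–target canonical correlations, and*

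$$\sum_{k=1}^m\min\{i_k(X_1),i_k(X_2)\}\ \le\ \mathrm{Shd}[X_1,X_2;Y]\ \le\ \min\Big\{\sum_{k=1}^m i_k(X_1),\ \sum_{k=1}^m i_k(X_2)\Big\}.\tag{10}$$

*(ii) For any given system, every value in (10) is attained by a measure satisfying (LP) and (DP). The lower bound is attained for all systems by*

$$I_{cc}(\alpha)=\sum_{k=1}^m\min_{A\in\alpha}i_k(X_A),$$

*which gives a non-negative decomposition for any number of sources.*

*(iii) The only measure on $\mathcal G$ satisfying (LP), (DP) and (TCI) is $I_{mmi}$.*

### 3.6. Some Examples and Illustrations

**Example 1.** *The $I_{ig}$ method and a third source.*

Take two scalar sources with correlation $p$, each having correlation $1/\sqrt2$ with a scalar target. In ([10], Proposition 1), the optimum is $t^*=1/2$, which gives

$$\mathrm{Shd}=-\tfrac12\log\frac{3-p}{4},\qquad \delta=\log\frac{3-p}{2}.$$

Now take three such sources, with $p_{12}=p_{23}=0.9$ and $p_{13}=0.65$. The joint covariance matrix is positive definite, but

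$$\delta(X_1,X_3)=\log1.175>2\log1.05=\delta(X_1,X_2)+\delta(X_2,X_3).$$

Therefore, no non-negative decomposition of this system retains the three pairwise $I_{ig}$ values.

**Example 2.** *The freedom left in Gaussian systems.*

The table shows the values permitted by Proposition 3, in bits, for a two-dimensional target. They do not depend on the correlation between the sources or on the directions of the target that the sources describe.

| $(i_1,i_2)$ for $X_1$ | $(i_1,i_2)$ for $X_2$ | Shd under (LP) and (DP) | Shd with (TCI) added |
|---|---|---|---|
| (0.5, 0) | (0.5, 0) | 0.5 | 0.5 |
| (1, 0.5) | (0.75, 0.25) | 1 | 1 |
| (1, 0) | (0.5, 0.5) | any value in [0.5, 1] | 1 |

Even without (TCI), $I_{mmi}$ is forced unless the two lists cross.

**Example 3.** *Each assumption in Proposition 2 is needed.*

*Without (TCI).* Let $\phi(s)=s\log s-(s-1)/\ln2$. Let $\phi_-$ equal $\phi$ on $[0,1]$ and zero elsewhere, and put $\phi_+=\phi-\phi_-$. Both functions are convex. Hence, the quantities

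$$F_\pm(X)=\sum_{x,y}p(x)p(y)\,\phi_\pm\!\Big(\frac{p(x,y)}{p(x)p(y)}\Big)$$

do not increase under degradation, and their sum is $I[X;Y]$. The measure $\min_iF_-(X_i)+\min_iF_+(X_i)$ satisfies (DP), and it satisfies (LP) by the first paragraph of Appendix I.

Let $Y$ consist of two fair bits, let $X_1$ be the first bit, and let $X_2$ equal $Y$ with probability $1/2$ and be blank otherwise. Both sources carry one bit, but this measure equals $1-1/(8\ln2)$.

*Without (DP).* Use the measure $I_{min}$ of [1] when the target takes at most two values, and $I_{mmi}$ otherwise. Property (LP) holds because both measures have it. If $(Z,Y)$ takes more than two values, then (TCI) follows from $I_{min}\le I_{mmi}$. Otherwise, $Z$ is either constant or a relabelling of $(Z,Y)$, and (TCI) is an equality.

For independent fair bits $Y,F,F'$, the sources $YF$ and $(1-Y)F'$ have $I_{min}=\frac12\log\frac43$ and $I_{mmi}=\frac34\log\frac43$.

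*With non-negativity for two sources only.* Consider the systems in which, up to relabelling, each source is either a common variable $V$ or a blank, with the pattern of blanks independent of $(V,Y)$. On these systems, put

$$\mathrm{Shd}=I[X_1;Y]+I[X_2;Y]-I[X_1,X_2;Y]=P(\text{neither is blank})\,I[V;Y],$$

and use $I_{mmi}$ on all others. All four two-source components are non-negative. The special family is closed under processing the target and conditioning on part of it, and the displayed value never exceeds $I_{mmi}$. Hence, (DP) and (TCI) hold. The value is zero when exactly one source is blank at a time, although both sources may be informative.

## 4. Discussion

For finite systems, and separately for positive definite Gaussian systems, we have shown that three-source non-negativity, data processing in the target and the target chain inequality determine the shared information. The exact chain rule is too strong to be satisfied on finite systems [14], while its only feasible half leaves exactly one solution.

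The result supplies an axiomatic basis for $I_{mmi}$ that covers vector targets and does not assume dependence on marginals. It also identifies the cost of rejecting $I_{mmi}$. Any other measure on these classes must violate one of the three properties. By Lemma 3, a measure that is sensitive to which part of the target a source describes must already violate (LP) or (DP). A user for whom that sensitivity is essential may reasonably give up one of them.

The conclusions rely on the pairwise values being retained in three-source systems. They do not apply to methods that define unrelated decompositions for different numbers of sources, or that abandon the redundancy lattice. Distributions that are neither finite nor Gaussian have not been treated.

On $\mathcal G$, there is a smallest measure satisfying (LP) and (DP), namely $I_{cc}$. Whether a smallest such measure exists on $\mathcal F$ is left open.

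## Abbreviations

| | |
|---|---|
| DP | Data processing in the target |
| $I_{cc}$ | Canonical-correlation PID |
| $I_{dep}$ | Dependency PID |
| $I_{ig}$ | Information-geometric PID |
| $I_{mmi}$ | Minimum mutual information PID |
| LP | Local positivity |
| PID | Partial information decomposition |
| TCI | Target chain inequality |

## Appendix A. Proof of Lemma 1

A two-source system can be completed by an independent third source, so (LP) always applies. By (2) and (4), $\delta(X_i,X_j)$ is the $\Pi$-mass of the symmetric difference of $\mathcal D_{\{i\}}$ and $\mathcal D_{\{j\}}$. This gives the triangle inequality, the lower bound in (5) and the first upper bound.

Both $\mathcal D_{\{1\}}$ and $\mathcal D_{\{2\}}$ are contained in $\mathcal D_{\{1,2\}}$, and so

$$\Pi(\mathcal D_{\{1\}}\setminus\mathcal D_{\{2\}})\le I[X_1,X_2;Y]-I[X_2;Y]=I[X_1;Y|X_2].$$

Adding the inequality with the sources exchanged gives the second upper bound. When $X_2-X_1-Y$, this bound equals the lower bound.

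We record a consequence for finite sources:

$$\delta(X,X')\le H[X|X']+H[X'|X].\tag{A1}$$

On a fixed source alphabet, the right side tends to zero with $P(X\ne X')$, by Fano's inequality [18].

## Appendix B. Proof of Lemma 2

It suffices to treat copies $X,X'$ that are conditionally independent given $Y$. In the general case, introduce a third copy that is conditionally independent of both and use the triangle inequality. For the last assertion, join two systems having the same pair distributions, conditionally independently given $Y$. Corresponding sources are then at distance zero.

### Appendix B.1. Rotation of Gaussian Noise

Let $R$ be a square-integrable random vector, jointly distributed with $Y$. Let $N,N'$ be independent standard Gaussian vectors, independent of $(R,Y)$, and put

$$V(\theta)=R+N\cos\theta+N'\sin\theta.$$

For $0<h<\pi$, define

$$L=\frac{V(h)-V(0)\cos h}{\sin h}=R\tan(h/2)+N'.$$

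The vectors $L$ and $V(0)$ are independent given $R$, and they depend on $Y$ only through $R$. The capacity bound for a Gaussian channel [18] therefore gives

$$I[V(h);Y|V(0)]\le I[L;R|V(0)]\le I[L;R]\le\frac{\mathbb E\|R\|^2}{2\ln2}\tan^2(h/2).\tag{A2}$$

The same bound holds, in either order, for any two angles that differ by $h$.

### Appendix B.2. Gaussian Systems

After relabelling, $X=BY+N$. Take $R=BY$, and put $\Delta(\theta)=\delta(V(0),V(\theta))$. By (5) and (A2), $\Delta(\theta)=O(\theta^2)$.

For $0<\theta\le\pi/3$, consider three copies of $X$ whose noise terms have cross-covariances $\cos\theta$, $\cos\theta$ and $\cos(3\theta/2)$ times the identity. This system is positive definite, since $\cos2\theta<\cos(3\theta/2)<1$. The triangle inequality gives $\Delta(3\theta/2)\le2\Delta(\theta)$. Hence, for every $k$,

$$\Delta(\pi/2)\le2^k\Delta\big((2/3)^k\pi/2\big)=O\big((8/9)^k\big).$$

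Thus, $\Delta(\pi/2)=0$, as required.

### Appendix B.3. Finite Systems

We first extend $\delta$ to Euclidean sources, keeping the target finite. Fix nested finite quantisers $[\cdot]_k$ that generate the Borel sets, and leave finite variables unquantised. By Lemma 1,

$$\delta([V]_k,[V]_l)=\big|I[[V]_k;Y]-I[[V]_l;Y]\big|.$$

These informations converge to $I[V;Y]\le H[Y]$. It follows that $\delta([V]_k,[V']_k)$ is a Cauchy sequence, and we define $\delta(V,V')$ as its limit. The triangle inequality and (5) pass to the limit.

Dividing a quarter turn into $n$ equal steps and using (A2), we obtain $\delta(V(0),V(\pi/2))\le n\,O(n^{-2})$. Therefore,

$$\delta(V(0),V(\pi/2))=0.\tag{A3}$$

We now use a data-augmentation chain [19]. Represent each symbol $x$ by $\mu(x)=\lambda u_x$, where the $u_x$ are the standard basis vectors and $\lambda>0$. Put $W_0=X$. Given $W_j$, put $V_j=\mu(W_j)+N_j$, with fresh standard Gaussian noise. Then draw $W_{j+1}$ afresh from the conditional distribution of $W_j$ given $(V_j,Y)$.

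The triple $(W_{j+1},V_j,Y)$ has the same distribution as $(W_j,V_j,Y)$. Thus, $V_j$ and $V_{j+1}$ are obtained from $\mu(W_{j+1})$ by adding independent standard noise vectors, both independent of $(W_{j+1},Y)$. By (A3), $\delta(V_j,V_{j+1})=0$. Also, by Lemma 1,

$$\delta(W_j,V_j)=I[X;Y]-I[V_0;Y]\le H[X|V_0].$$

Hence, $\delta(W_0,W_k)\le2H[X|V_0]$ for every $k$.

Given $Y=y$, the sequence $(W_j)$ is a Markov chain on the support of $p(\cdot|y)$. Its transition probabilities are positive and its stationary distribution is $p(\cdot|y)$. By maximal coupling given $(W_0,Y)$, we can therefore construct a conditionally independent copy $X'$ of $X$ with $P(X'\ne W_k)\to0$ as $k\to\infty$. From (A1),

$$\delta(X,X')\le2H[X|V_0].$$

The right side tends to zero as $\lambda\to\infty$.

## Appendix C. Proof of Lemma 3

Suppose that $I[X;T]=I[X';T]$, that $Z$ is a function of $T$, and that $(X,Z)$ and $(X',Z)$ have the same distribution. By (DP) and Lemma 2,

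$$\mathrm{Shd}[X,X';T]\ge\mathrm{Shd}[X,X';Z]=I[X;Z].$$

Therefore,

$$\delta(X,X';T)\le2\big(I[X;T]-I[X;Z]\big).\tag{A4}$$

We apply this bound with $Z$ lying midway between the parts of the target described by $X$ and $X'$.

### Appendix C.1. Gaussian Systems

Let $Y,Y'$ be independent standard Gaussian vectors, and let $\pi$ be the distribution of $(BY+N,Y)$. Put

$$T=(Y,Y'),\qquad Y_\theta=Y\cos\theta+Y'\sin\theta.$$

On a grid in $[0,\pi/2]$ with $n$ steps of size $h$, put $X_\theta=BY_\theta+N_\theta$, with independent standard noise vectors.

For $Z=Y_{\theta+h/2}$, the pairs $(X_\theta,Z)$ and $(X_{\theta+h},Z)$ have the same distribution, and

$$I[X_\theta;T]-I[X_\theta;Z]=\tfrac12\log\big|I+\sin^2(h/2)\,BB^{\mathsf T}\big|=O(h^2).$$

By (A4) and the triangle inequality, the sources at the two ends of the grid are at distance at most $n\,O(n^{-2})$. That distance is $d(\pi,\pi)$, which is therefore zero.

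### Appendix C.2. Finite Systems

For finite sources and a Euclidean target $T$, define $\mathrm{Shd}$ as the supremum of its values over the finite-valued functions of $T$. By (DP), this is a limit under refinement, as is each mutual information. Hence, the triangle inequality, (A1), Lemma 2 and (A4) remain valid. Equation (3) remains valid when $Y$ is finite.

Let $\pi$ have probabilities $p(y)\kappa(x|y)$, with every $p(y)>0$. This time, embed the target by $\mu(y)=\lambda u_y$. The posterior distribution of $Y$ given $\mu(Y)+N=v$ is

$$q(y|v)\propto p(y)\exp(\lambda v_y).$$

Put $\bar\kappa(x|v)=\sum_y\kappa(x|y)q(y|v)$. The log-partition function of $q$ has Hessian at most $\lambda^2$ times the identity. Data processing for the Kullback–Leibler divergence thus gives

$$D\big(\bar\kappa(\cdot|v)\,\|\,\bar\kappa(\cdot|v')\big)\le D\big(q(\cdot|v)\,\|\,q(\cdot|v')\big)\le\frac{\lambda^2}{2\ln2}\|v-v'\|^2.\tag{A5}$$

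Put $W_0=Y$ and $V_j=\mu(W_j)+N_j$, and draw $W_{j+1}$ from $q(\cdot|V_j)$. The chain $(W_j)$ has positive transition probabilities and stationary distribution $p$. We can therefore construct an independent copy $Y'$ of $Y$ with $P(Y'\ne W_k)\to0$ as $k\to\infty$. Let $T$ consist of $Y'$ and all $W_j,V_j$ with $j\le k$.

For $j<k$, join $V_j$ to $V_{j+1}$ by the path

$$V_{j,\theta}=\mu(W_{j+1})+\big(V_j-\mu(W_{j+1})\big)\cos\theta+N_{j+1}\sin\theta,\qquad 0\le\theta\le\pi/2.$$

Each point of the path is a function of $T$. The two noise vectors in this expression are independent, standard and independent of $W_{j+1}$.

On a grid of step $h$, draw sources $X_{j,\theta}$ from $\bar\kappa(\cdot|V_{j,\theta})$, independently given $T$. They all carry the same information about $T$. For $Z=V_{j,\theta+h/2}$, the pairs $(X_{j,\theta},Z)$ and $(X_{j,\theta+h},Z)$ have the same distribution.

The conditional distribution of $X_{j,\theta}$ given $Z$ minimises the expected divergence among distributions depending on $Z$. Thus, by (A5),

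$$I[X_{j,\theta};T]-I[X_{j,\theta};Z]\le\mathbb E\,D\big(\bar\kappa(\cdot|V_{j,\theta})\,\|\,\bar\kappa(\cdot|Z)\big)=O(h^2).$$

Sum (A4) along each path and let $h\to0$, with $k$ and $\lambda$ fixed. It follows that sources $\bar X$ and $\bar X'$ drawn from $\bar\kappa(\cdot|V_0)$ and $\bar\kappa(\cdot|V_k)$ satisfy $\delta(\bar X,\bar X';T)=0$.

Finally, draw $X$ from $\kappa(\cdot|Y)$ and $X'$ from $\kappa(\cdot|Y')$, independently given $T$. By (3),

$$d(\pi,\pi)=\delta(X,X';T)\le\delta(X,\bar X;T)+\delta(\bar X',X';T).$$

By Lemma 2, each term on the right may be evaluated under a maximal coupling given $T$. Put $\epsilon=1-\mathbb E\,q(W_0|V_0)$. The two probabilities of disagreement are at most $\epsilon$ and $\epsilon+P(Y'\ne W_k)$. Let $k\to\infty$, and then let $\lambda\to\infty$, so that $\epsilon\to0$. By (A1), $d(\pi,\pi)=0$.

### Appendix C.3. Equation (6)

In either class, adjoin realisations $(X_i',Y_i)$ of $\pi_i$, for $i=1,2$, that are independent of each other and of the given system. Put $T=(Y,Y_1,Y_2)$. By (3),

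$$\delta(X_i,X_i';T)=d(\pi_i,\pi_i)=0.$$

Hence, $\delta(X_1,X_2;T)=\delta(X_1',X_2';T)$. Applying (3) to each side gives (6).

## Appendix D. Proof of Proposition 1

Take independent realisations of three pairs and join their targets. Lemma 1 and (3) give the triangle inequality and the stated bounds for $d$. Lemma 3 gives $d(\pi,\pi)=0$.

In view of these facts, it suffices to prove (7) when only one end is processed. For the source, it follows from Lemma 1 and (6).

For the target, let $X-Y-Y'$ and put $T=(Y,Y')$. Given $T$, draw $X'$ from the conditional distribution of $X$ given $Y'$. Then $(X',Y')$ and $(X,Y')$ both have distribution $\pi'$. By (DP) and Lemma 2,

$$\mathrm{Shd}[X,X';T]\ge\mathrm{Shd}[X,X';Y']=I(\pi').$$

Since $I[X;T]=I(\pi)$ and $I[X';T]=I(\pi')$, Equations (4) and (5) give $\delta(X,X';T)=I(\pi)-I(\pi')$.

By (6), this is the distance between the distributions of $(X,T)$ and $(X',T)$. We have $X-Y-T$ and $X'-Y'-T$, and so (3) shows that this distance is $d(\pi,\pi')$.

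The last assertions follow from (4), (6) and (7).

## Appendix E. Proof of Lemma 4

Use the joint distribution $r(z,z')\,\pi_z(x,y)\,\pi'_{z'}(x',y')$, and let $T=(Z,Z',Y,Y')$. Property (TCI) and the chain rule for mutual information give

$$\delta(X,X';T)\le\delta(X,X';(Z,Z'))+\sum_{z,z'}r(z,z')\,d(\pi_z,\pi'_{z'}).$$

Since $X-Y-T$ and $X-Z-Z'$, the pairs $(X,T)$ and $(X,(Z,Z'))$ are equivalent to $\pi$ and $\pi^Z$, respectively. The corresponding statements hold for $X'$. Equations (6) and (7) now give (8).

For the product inequality, observe the target of $\sigma$ on both sides. Both observed pairs are equivalent to $\sigma$, and the conditional pairs are equivalent to $\pi$ and $\pi'$.

## Appendix F. Proof of Lemma 5

(i) Observe $Y_1$. The observed pair is equivalent to $a[S\cap\{1\}]$, which depends only on $P(1\in S)$. Every conditional pair is equivalent to $a[S\setminus\{1\}]$. In both cases, the omitted part of the source can be generated from the retained part by independent noise. The result follows from (8) by induction on $M$.

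(ii) We use the parity observation that appears in [14]. Observe $Z=(Z_j)$, where $Z_j=Y_j\oplus Y_1$. This vector is independent of each single $(X_j,Y_j)$. Since $|S|\le1$, it is independent of the source, and the observed pair has zero information.

Given $Z=z$, the target is a relabelling of the fair bit $Y_1$. When $S=\{j\}$, apply $\tau^{z_j}$ to $X_j$. The result, together with $Y_1$, has distribution $a$, whatever the value of $j$. Every conditional pair is thus equivalent to $a[S_0]$. Now apply (8), with a constant observation on the other side.

(iii) For $0\le p\le1$, let $e_p$ be the pair in which a fair bit is shown to the source with probability $p$. By (i), $b[S]$ is at distance zero from $e_{p_1}\otimes\dots\otimes e_{p_M}$, where $p_j=P(j\in S)$.

If $p+p'\le1$, part (i) allows the two bits in $e_p\otimes e_{p'}$ to be shown on mutually exclusive events. Part (ii) then gives

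$$d(e_p\otimes e_{p'},e_{p+p'})=0.$$

By Lemma 4, this splitting may be carried out inside a product. Any two finite lists of probabilities with the same sum have a common refinement. This proves (iii) when the means are equal.

When the means differ, blank the more informative source with an independent probability chosen to equalise them, and use (7). The matching lower bound is in Proposition 1.

## Appendix G. Proof of Lemma 6

### Appendix G.1. Bounds and Continuity

The two inequalities follow from Proposition 1 and Lemma 5(iii).

Let $\pi$ and $\pi'$ have the same alphabets, with $m$ target symbols, and let their total variation distance be $\eta<1$. Write

$$\pi=(1-\eta)\nu+\eta\,\omega,\qquad\pi'=(1-\eta)\nu+\eta\,\omega'.$$

In $\pi$, append to both ends the indicator of the second component. The resulting pair degrades to $\pi$, losing at most $2H_2(\eta)$. It also degrades to the pair in which both variables are blanked on the second component, losing $\eta I(\omega)\le\eta\log m$. The same blanked pair is obtained from $\pi'$. By (7),

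$$d(\pi,\pi')\le4H_2(\eta)+2\eta\log m,$$

which proves continuity.

### Appendix G.2. The Inequality (9)

Put $c=I(\pi^Z)$, $c_z=I(\pi_z)$ and $\bar c=\sum_zp(z)c_z$. By (1), $I(\pi)=c+\bar c$.

Choose an integer $M>\max_zc_z$. Let $J$ be distributed as $Z$, and let $F$ be a bit with $P(F=1|J)=c_J/M$. Let $V$ be an independent uniform string of $M$ bits. Define $\sigma$ to have target $(J,V)$, and a source that equals $V$ if $F=1$ and is blank otherwise.

Put $\pi'=b_c\otimes\sigma$, and let $Z'$ consist of $J$ and the target of $b_c$. Then:

- Discarding $J$ degrades $\pi'$ to a pair $b_{c+\bar c}$, losing at most $H[F]$.
- The pair $\pi'^{Z'}$ degrades to $b_c$, losing at most $H[F]$.
- Given any value of $Z'$ with $J=z$, the conditional pair is equivalent to a pair $b_{c_z}$.

Couple the observations by $J=Z$. Equations (7) and (8) give

$$\mathcal E(\pi)\le\mathcal E(\pi^Z)+\sum_zp(z)\,\mathcal E(\pi_z)+2H_2(\bar c/M).$$

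Letting $M\to\infty$ proves (9).

### Appendix G.3. Symmetric Pairs

Let $a$ be symmetric. By Lemma 5(ii), it is at distance zero from $a[\{J\}]$, where $J$ is uniform on $\{1,\dots,M\}$. By Lemma 5(i), it is also at distance zero from $a[S]$, where $S$ is the whole set with probability $1/M$ and is empty otherwise.

Appending $S$ to the target of $a[S]$ moves the pair by $H_2(1/M)$. Apply (9) to the resulting pair with the observation $S$, and use part (i). This gives

$$\mathcal E(a)\le4H_2(1/M)+\frac1M\,\mathcal E(a^{\otimes M}).\tag{A6}$$

Write $(X,Y)$ for a realisation of $a$, and $(X^M,Y^M)$ for one of $a^{\otimes M}$. We use the linear form of the Slepian–Wolf theorem [20]: for each $\eta>0$ and all large $M$, there is a binary linear function $Z$ of $Y^M$ such that

$$H[Z]\le M(H[Y|X]+\eta),\qquad H[Y^M|X^M,Z]\le M\eta.\tag{A7}$$

To see this, note that with probability tending to one, $Y^M$ lies in a list of at most $2^{M(H[Y|X]+\eta/2)}$ strings determined by $X^M$. Take a uniformly random binary matrix with $\lfloor M(H[Y|X]+\eta)\rfloor$ rows. By a union bound, it separates $Y^M$ from the rest of the list with probability tending to one. Fano's inequality then gives (A7) for some matrix.

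From (A7),

$$I[X^M;Z]=H[Z]-H[Y^M|X^M]+H[Y^M|X^M,Z]\le2M\eta.$$

Hence, the observed pair has excess at most $4M\eta$.

Given $Z=z$, the target is uniform on a coset of some dimension $k$. The conditional pair is a degradation of $k$ exactly copied bits, with loss $H[Y^M|X^M,Z=z]$. Its excess is at most twice this loss.

By (9), $\mathcal E(a^{\otimes M})\le6M\eta$. Let $M\to\infty$ in (A6), and then let $\eta\to0$.

## Appendix H. Proof of Lemma 7

Let $(X,Y)$ have distribution $\pi$. Since these variables are dependent, there is a symbol $y_0$ for which $P(Y=y_0|X)$ is not constant. Put

$$g(y)=\mathbf 1\{y=y_0\}-p(y_0),\qquad f(x)=\mathbb E[g(Y)\,|\,X=x],\qquad s=\frac{\mathbb E f(X)^2}{2\ln2}>0.$$

Both functions have mean zero and absolute value at most one.

For $0<\epsilon<1/2$, define an observation $Z=(Z_1,Z_2)\in\{-1,1\}^2$ by

$$p(z_1,z_2|y)=\tfrac14\big(1+\epsilon g(y)(z_1+z_2)\big).$$

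Let $a_\epsilon$ be the pair with probabilities $\frac12p(x)(1+\epsilon f(x)z)$, for $z=\pm1$. Taylor expansion gives

$$I(a_\epsilon)=s\epsilon^2+O(\epsilon^3),\qquad I(\pi^Z)=2s\epsilon^2+O(\epsilon^3).\tag{A8}$$

We first compare $\pi^Z$ with $a_\epsilon\otimes a_\epsilon$. Observing $Z_1$ in $\pi^Z$ produces $a_\epsilon$. Given $Z_1=z_1$, the conditional pair has probabilities

$$\tfrac12p(x)\big(1+\epsilon f(x)z_1+\epsilon f(x)z_2\big).$$

With probability $\epsilon$, replace its source by an independent draw from the distribution $p(x)(1-(1-\epsilon)z_1f(x))$. The result is $a_{\epsilon(1-\epsilon)}$. This pair is also a degradation of $a_\epsilon$, obtained by replacement from $p(x)$.

By (1), (7) and (A8), the average distance between the conditional pair and $a_\epsilon$ is therefore $O(\epsilon^3)$. Observing the first target bit on both sides in (8), we obtain

$$d(\pi^Z,a_\epsilon\otimes a_\epsilon)=O(\epsilon^3).\tag{A9}$$

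Next, in $a_\epsilon\otimes a_\epsilon$, observe the product $W$ of the two target signs, as in the basic step of channel polarisation [21]. The observed pair has probabilities

$$\tfrac12p(x_1)p(x_2)\big(1+\epsilon^2f(x_1)f(x_2)w\big),$$

so its information and its excess are $O(\epsilon^4)$. The two values of $W$ are equally likely, and the conditional pairs have probabilities

$$\tfrac12p(x_1)p(x_2)\big(1+\epsilon f(x_1)z\big)\big(1+\epsilon f(x_2)wz\big).$$

For $w=-1$, exchanging $x_1$ and $x_2$ has the same effect as changing the sign of $z$. This pair is symmetric, and so has zero excess.

For $w=1$, the two source components are independent given the target. The information is at most $2I(a_\epsilon)$, and so the excess is at most $2\gamma I(a_\epsilon)$.

Combining (9), (A9) and Lemma 6(i) gives

$$\mathcal E(\pi^Z)\le\gamma s\epsilon^2+O(\epsilon^3).$$

By (A8), this is less than $\gamma'I(\pi^Z)$ when $\epsilon$ is sufficiently small.

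## Appendix I. Proof of Proposition 2

We first recall why minima give non-negative atoms; compare [1]. Let $\varphi(A)\ge0$ be increasing in $A$. For $t\ge0$, let $\beta_t$ consist of the minimal non-empty sets with $\varphi(A)>t$, whenever such sets exist. Then $\beta_t\preceq\alpha$ exactly when $\min_{A\in\alpha}\varphi(A)>t$. Taking $\Pi(\beta)$ to be the length of $\{t:\beta_t=\beta\}$ gives non-negative atoms whose sums are $\min_{A\in\alpha}\varphi(A)$.

With $\varphi(A)=I[X_A;Y]$, this shows that $I_{mmi}$ satisfies (LP). It inherits (DP) from mutual information. It satisfies (TCI) because a minimum of sums is at least the sum of the minima.

Conversely, assume the three properties. Fix $\gamma'>\gamma/2$ and a finite channel $\kappa(x|y)$. For each target distribution $q$, let $\pi(q)$ have probabilities $q(y)\kappa(x|y)$, and put

$$\psi(q)=\mathcal E(\pi(q))-\gamma'I(\pi(q)).$$

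By Lemma 6(i), $\psi$ attains its maximum on the simplex, at $q^*$, say.

Suppose that $I(\pi(q^*))>0$, and take the observation provided by Lemma 7. Each conditional pair has the same channel $\kappa$, and so equals $\pi(q_z)$ for some $q_z$. Equations (1) and (9) give

$$\psi(q^*)<\sum_zp(z)\,\psi(q_z)\le\psi(q^*),$$

which is impossible. Therefore, $I(\pi(q^*))=0$, and the maximum of $\psi$ is zero.

The channel was arbitrary, and so $\mathcal E\le\gamma'I$ for all finite pairs. Thus, $\gamma\le\gamma'$ for every $\gamma'>\gamma/2$. Since $\gamma$ is finite, it follows that $\gamma=0$, and every pair has zero excess.

By Lemma 5(iii),

$$d(\pi,\pi')=|I(\pi)-I(\pi')|$$

for all pairs. Equations (4) and (6) now show that the measure is $I_{mmi}$.

For the last assertion, choose $A\in\alpha$ to minimise $I[X_A;Y]$. For every other $B\in\alpha$,

$$\Pi(\mathcal D_A\setminus\mathcal D_B)=I[X_A;Y]-\mathrm{Shd}[X_A,X_B;Y]=0.$$

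The atoms are non-negative, and so (2) gives $I_\cap(\alpha)=\Pi(\mathcal D_A)=I[X_A;Y]$.

## Appendix J. Proof of Proposition 3

### Appendix J.1. The Bounds

After relabelling, $Y$ is standard Gaussian and each source has the form $X=BY+N$, with standard noise. The eigenvalues of $J=B^{\mathsf T}B$ are $\rho_k^2/(1-\rho_k^2)$.

We claim that

$$\delta(X,X')=I[X';Y]-I[X;Y]\quad\text{whenever $J'-J$ is positive semi-definite}.\tag{A10}$$

In this case, $B=CB'$ for a matrix $C$ of operator norm at most one. For $0<r<1$, a source with coefficient matrix $rB$ can be obtained from $X$ as $rX$ plus independent noise. It can also be obtained from $X'$ as $rCX'$ plus independent noise. Both noise covariances are positive definite.

If $I_r$ denotes the information in this source, Lemmas 1 and 2 give

$$\delta(X,X')\le(I[X;Y]-I_r)+(I[X';Y]-I_r).$$

Letting $r\to1$ and using (5) proves (A10). In particular, $\delta(X_1,X_2)$ depends only on $J_1$ and $J_2$.

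By (6), this distance can be evaluated with a separate copy of the target for each source. The two copies may be relabelled by different orthogonal matrices. Hence, the distance depends only on the two lists of eigenvalues, which proves the first assertion of (i).

We may therefore take $J_1$ and $J_2$ to be diagonal, with decreasing entries. Let $J_0$ be their entrywise minimum, and let $X_0=J_0^{1/2}Y+N_0$, with independent standard noise. By (A10) and the triangle inequality,

$$\delta(X_1,X_2)\le I[X_1;Y]+I[X_2;Y]-2I[X_0;Y].$$

Thus, $\mathrm{Shd}\ge I[X_0;Y]$, which is the lower bound in (10). The upper bound follows from (5).

### Appendix J.2. Attainment

The canonical correlations are the singular values of the standardised cross-covariance matrix. Discarding source coordinates, or passing the target through a channel within $\mathcal G$, multiplies this matrix on one side by a matrix of norm at most one. Neither operation increases any singular value.

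Each $i_k(X_A)$ is therefore increasing in $A$. By the first paragraph of Appendix I, $I_{cc}$ is a sum of $m$ functions with non-negative atoms. It also satisfies (DP).

The measure $I_{mmi}$ has both properties and attains the upper bound. Both properties are preserved by convex combinations, which give all the intermediate values.

### Appendix J.3. Uniqueness

The measure $I_{mmi}$ satisfies (TCI), as before. For the converse, we use induction on $m$. The choice of direction below is the idea underlying joint triangularisation in [22].

For $m=1$, the bounds in (10) coincide. Let $m>1$, and order the sources so that

$$\Delta=I[X_1;Y]-I[X_2;Y]\ge0.$$

Let $\Sigma_i=\mathrm{Cov}(Y|X_i)$, and let $\ell_1\le\dots\le\ell_m$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. Then $\Delta=\frac12\sum_k\log\ell_k$. As $v$ ranges over the unit vectors,

$$I[X_1;v^{\mathsf T}Y]-I[X_2;v^{\mathsf T}Y]=\tfrac12\log\frac{v^{\mathsf T}\Sigma_2v}{v^{\mathsf T}\Sigma_1v}$$

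takes every value from $\frac12\log\ell_1$ to $\frac12\log\ell_m$. This interval contains $\Delta/m$. Choose $v$ to give that value, put $Z=v^{\mathsf T}Y$, and let $Y'$ consist of the remaining orthogonal coordinates.

The first source is at least as informative as the second about $Z$. Since $\Delta-\Delta/m\ge0$, it is also at least as informative about $Y'$ given $Z$. By (TCI), the scalar case and the induction hypothesis,

$$\mathrm{Shd}[X_1,X_2;Y]\ge I[X_2;Z]+I[X_2;Y'|Z]=I[X_2;Y].$$

Together with the upper bound in (10), this proves (iii).
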